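# A Phase Transition in the Minimum Signal for Feature Selection in Finite Mixtures of Binomial Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large regression coefficients must be for feature selection to be possible in a finite mixture of binomial logistic regressions with $m\ge2$ trials per response. The target is the set of features used by at least one component. The true mixture has at most $K_0\ge2$ components, bounded coefficients, intercepts in $[-R,R]$, and mixing proportions above a sufficiently small constant. The features are bounded, fixed in number, and have a density bounded below near the origin. We show that uniformly consistent selection at signal strength $\tau_n$ is possible if and only if $n\tau_n^{2d}\to\infty$, where the integer $d$ depends only on $(K_0,m,R)$. A penalized likelihood attains this threshold with any fixed fitted order $K\ge K_0$. Let $R_m$ be the logit of the largest node of the Gauss–Legendre rule on $[0,1]$ with $\lfloor m/2\rfloor+1$ nodes. If $m\ge K_0$ or $R<R_m$, then $d=2$ and the threshold is $n^{-1/4}$. If $m<K_0$ and $R>R_m$, then $d\ge3$. For fixed $m$ and $R>R_m$, the exponent $d$ is of exact order $K_0$.

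## 1 Introduction

A finite mixture of regressions (FMR) lets the effect of the features on a response differ between latent subpopulations. The classical theory of penalized feature selection in these models takes the number of components as known (Khalili and Chen, 2007; Städler et al., 2010). Khalili, Liu, Nguyen and Ho (2026) instead fit a fixed upper bound $K$ on the true order $K_0$, and study a double-penalized estimator designed to recover the sparsity of a fixed true mixture.

Two requirements shape their treatment of binomial responses. With their SCAD or MCP tuning, the nonzero coefficients must be much larger than $(\log n/n)^{1/4}$. The model must also be strongly identifiable, which they secure by taking $m\ge3K-1$ trials, following Do et al. (2025). A more cautious bound $K$ therefore calls for more trials per subject, although the number of trials is usually fixed by the study. We ask how far this requirement can be relaxed, and what signal is needed when trials are scarce.

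Most earlier work on the number of trials concerns identifiability. Mixtures of $K$ binomials are identifiable exactly when $m\ge2K-1$ (Teicher, 1963), and covariates can reduce this requirement (Follmann and Lambert, 1991; Auder et al., 2018; Do et al., 2025). The rate $n^{-1/4}$ goes back to Chen (1995). Hayashida and Sugasawa (2026) obtain the corresponding fourth-order Kullback–Leibler expansion for two merging binomial logistic components. Heinrich and Kahn (2018) show that the minimax exponent for estimating a mixing measure grows linearly with the order, but deciding whether a feature matters is an easier task. Gan et al. (2026) give tests for that decision in Gaussian FMRs, and Mazumdar and Pal (2022) give sample size upper bounds for support recovery in several mixture models. We know of no earlier result on how the minimax signal for this decision depends on the number of trials.

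We make three contributions, all under the conditions of Section 2 and for the set of features used by at least one component.

First, we show that the minimax signal is $n^{-1/(2d)}$, with no logarithmic factor, where $d$ is the first order at which an explicit system of equations has no solution. The fitted order $K$ does not affect $d$. The lower bound requires the floor on the mixing proportions to be small enough.

Second, we determine when $d=2$, apart from the single boundary value $R=R_m$. Either $m\ge K_0$ or $R<R_m$ is enough, and otherwise $d\ge3$. For $K_0=2$ and $K=8$, orders used in the binomial simulation of Khalili et al. (2026), two trials suffice, whereas $3K-1=23$.

Third, for $R>R_m$ we prove $K_0/m\le d\le C_RK_0$. Suppose, for example, that the baseline success probabilities may lie anywhere in $[0.05,0.95]$. With eight trials the minimax signal is $n^{-1/4}$ for every $K_0\ge2$. With seven it is $n^{-1/\Theta(K_0)}$.

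Section 2 defines the model. Section 3 gives a four-component example and the selection rule. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\sigma(t)=1/(1+e^{-t})$. The $j$-th derivative of $\sigma$ is $\sigma^{(j)}$, and $\mathcal P_r$ is the space of real polynomials of degree at most $r$. Positive constants $c,C$ may change from line to line. They never depend on $n$, on the signal strength, or on the true mixing measure within the class considered.

## 2 Sparse finite mixture of binomial regressions

Let $f(y;t)=\binom my\sigma(t)^y\{1-\sigma(t)\}^{m-y}$ for $y=0,\dots,m$. A mixing measure $G=\sum_j\pi_j\delta_{(\alpha_j,\beta_j)}$, with intercepts $\alpha_j\in\mathbb R$ and slopes $\beta_j\in\mathbb R^p$, defines
$$q_G(y|x)=\sum_j\pi_j\,f(y;\alpha_j+x^\top\beta_j).$$
Fix $B>0$, and let $\mathcal G_K$ be the set of mixing measures with at most $K$ atoms, all in $[-B,B]^{p+1}$. Under $\mathbb P_G$ we observe $n$ independent pairs $(X_i,Y_i)$, with $X_i\sim P_X$ and $Y_i|X_i\sim q_G(\cdot|X_i)$. The design may be unknown, but satisfies the following condition.

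**(D)** $P_X$ is supported on $[-1,1]^p$ and dominates a positive multiple of Lebesgue measure on $[-\eta,\eta]^p$, for some $\eta>0$.

The set of relevant features is
$$S(G)=\{l\in[p]:\beta_{jl}\ne0\text{ for some atom of }G\}.$$
Fix $K_0\ge2$, $R\in(0,B]$ and $\pi_*>0$. For $\tau>0$, let $\mathcal C(\tau)$ be the set of $G\in\mathcal G_{K_0}$ such that:

**(C1)** every mixing proportion is at least $\pi_*$;

**(C2)** $|\alpha_j|\le R$ for every $j$;

**(C3)** $\max_j|\beta_{jl}|\ge\tau$ for every $l\in S(G)$.

Condition (C2) confines the baseline success probabilities $\sigma(\alpha_j)$ to $[\sigma(-R),\sigma(R)]$. We assume no separation between components, and $G$ need not be identifiable. A selector $\widehat S_n$ is *uniformly consistent at signal $\tau_n$* if
$$\sup_{G\in\mathcal C(\tau_n)}\mathbb P_G\{\widehat S_n\ne S(G)\}\to0.$$
The model and the constants $K_0,R,\pi_*$ stay fixed as $n\to\infty$.

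## 3 Feature selection with few trials

### 3.1 When a signal far above $n^{-1/4}$ is invisible

Let $a_0=\log(2+\sqrt3)$. Let $G_\tau$ give weight $1/4$ to each of the four linear predictors
$$a_0+\tau x_1,\qquad a_0-\tau x_1,\qquad -a_0+\tau x_1,\qquad -a_0-\tau x_1.$$
Take $m=3$. Then each $f(y;\cdot)$ is a linear combination of $1,\sigma,\sigma',\sigma''$.

The function $q_{G_\tau}(y|x)$ is even in $\tau$. Its second derivative at $\tau=0$ is a linear combination of $\sigma^{(j)}(a_0)+\sigma^{(j)}(-a_0)$ for $j=2,3,4$. The terms with $j=2,4$ vanish because these derivatives are odd. The term with $j=3$ vanishes because $\sigma'''=\sigma'(1-6\sigma')$ and $\sigma'(\pm a_0)=1/6$.

Hence $q_{G_\tau}-q_{G_0}=O(\tau^4)$, and the Kullback–Leibler divergence is $O(\tau^8)$. Every component uses the first feature, yet no test detects it when $\tau=o(n^{-1/8})$. With a fourth trial, Theorems 1 and 2 show that $\tau\gg n^{-1/4}$ is enough.

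The baseline probabilities $\sigma(\pm a_0)=\frac12\pm\frac1{2\sqrt3}$ are the nodes of the two-point Gauss–Legendre rule on $[0,1]$. Section 4 shows that such nodes govern the general case.

### 3.2 A group-penalized likelihood

Let $\ell_n(G)=\sum_{i=1}^n\log q_G(Y_i|X_i)$, and fix any $K\ge K_0$. We charge $\kappa_n$ for each feature that the fitted mixture uses:
$$\widehat G_n\in\operatorname*{argmax}_{G\in\mathcal G_K}\{\ell_n(G)-\kappa_n|S(G)|\},\qquad \widehat S_n=S(\widehat G_n).\tag{1}$$
A maximizer exists because each subset of features defines a compact submodel. This is a standard information criterion. Its definition does not involve $K_0$, $R$, $\pi_*$ or $P_X$.

## 4 Asymptotic Study

### 4.1 Preliminaries

The function $\sigma^{(i)}$ is a polynomial in $\sigma$ of exact degree $i+1$. The functions $f(0;\cdot),\dots,f(m;\cdot)$ therefore have the same span as $1,\sigma,\dots,\sigma^{(m-1)}$. For $k\ge1$, it follows that the $k$-th derivative of $s\mapsto\sum_j\pi_jf(y;a_j+b_js)$ vanishes at $s=0$ for every $y$ if and only if
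$$\sum_{j=1}^{K_0}\pi_j\,b_j^k\,\sigma^{(k+i)}(a_j)=0,\qquad i=0,\dots,m-1.\tag{$E_k$}$$

**Definition 1.** A triple $(\pi,a,b)$ of vectors in $\mathbb R^{K_0}$ is *admissible* if every $\pi_j>0$, every $|a_j|\le R$, and $b\ne0$. The *selection exponent* $d=d(K_0,m,R)$ is the smallest $r$ for which $(E_1),\dots,(E_r)$ have no common admissible solution.

The equations are homogeneous in $\pi$ and in $b$. A solution with fewer than $K_0$ terms can be padded with terms having $b_j=0$. Describing a rate through the solvability of such a system is an idea of Ho and Nguyen (2016), who used it for location-scale Gaussian mixtures.

For $m\ge2$, put $N=\lfloor m/2\rfloor+1$. Let $\xi$ be the largest zero of the Legendre polynomial of degree $N$, and define
$$R_m=\log\frac{1+\xi}{1-\xi}.$$

| $m$ | 2, 3 | 4, 5 | 6, 7 | 8, 9 | 30, 31 |
|---|---|---|---|---|---|
| $R_m$ | 1.32 | 2.06 | 2.60 | 3.01 | 5.23 |
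| $\sigma(-R_m)$ | 0.211 | 0.113 | 0.069 | 0.047 | 0.0053 |

### 4.2 Main Results

Throughout, $m\ge2$ and $K_0\ge2$. The first theorem turns the exponent into a rate. Theorem 3(ii) shows that $d$ is finite.

**Theorem 1.** *Assume (D).*

*(i) For every $\pi_*>0$ and every fixed $K\ge K_0$, the selector (1) is uniformly consistent at signal $\tau_n$ whenever $\kappa_n\to\infty$ and $n\tau_n^{2d}/\kappa_n\to\infty$.*

*(ii) There is $\pi_0>0$, depending only on $(K_0,m,R)$, with the following property. If $\pi_*\le\pi_0$, then for all sufficiently small $\tau$, all $n$, and every selector $\widetilde S_n$,*
$$\sup_{G\in\mathcal C(\tau)}\mathbb P_G\{\widetilde S_n\ne S(G)\}\ge\tfrac14\exp(-Cn\tau^{2d}).$$

*Consequently, for $\pi_*\le\pi_0$, uniformly consistent selection at signal $\tau_n$ is possible if and only if $n\tau_n^{2d}\to\infty$.*

The next theorem locates the transition.

**Theorem 2.**

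*(i) If $m\ge K_0$ or $R<R_m$, then $d=2$.*

*(ii) If $m<K_0$ and $R>R_m$, then $d\ge3$.*

Beyond the transition, the exponent grows linearly with the order, however close $R$ is to $R_m$.

**Theorem 3.**

*(i) If $R>R_m$, then $d\ge K_0/m$.*

*(ii) For every $R>0$, we have $d\le C_0(1+R^2)\log(2+R)\,K_0$, where $C_0$ is an absolute constant.*

*(iii) If $K_0$ is even, $K_0>m$, and $R\ge R_{K_0-1}$, then $d\ge K_0-m+2$.*

**Remark 1.** An estimator that recovers the supports of the individual components also recovers their union. In the measures used for Theorem 1(ii), every nonzero slope has modulus at least $\tau$. The lower bound therefore applies to componentwise recovery under a coefficientwise minimum-signal condition. In particular, it applies to the estimator of Khalili et al. (2026), with any penalties and any tuning. When $m<K_0$, $R>R_m$ and $\pi_*\le\pi_0$, no method gives a uniform guarantee at their signal level of $n^{-1/4}$ times a power of $\log n$. This does not contradict their theorems, which concern a fixed true mixture in a strongly identifiable model.

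**Remark 2.** The asymptotics of Legendre zeros (Szegő, 1975, Theorem 8.1.2) give $\sigma(-R_m)\sim j_0^2/m^2$, where $j_0\approx2.405$ is the first positive zero of the Bessel function $J_0$. Suppose the baseline probabilities range over $[\varepsilon,1-\varepsilon]$. Then the least number of trials giving $d=2$ for every $K_0$ is asymptotic to $j_0/\sqrt\varepsilon$ as $\varepsilon\to0$.

**Remark 3.** The restriction $m\ge2$ is necessary. For $m=1$, the identity $\frac12\sigma(t)+\frac12\sigma(-t)=\frac12$ hides a feature at any signal strength. The transition has no counterpart for Poisson regression with the log link or for Gaussian linear regression. In those models, the conditional mean of $Y$ or of $Y^2$ has a positive second derivative in the linear predictor, so the analogue of $(E_2)$ has no admissible solution.

## 5 Summary and Discussion

For finding the relevant features at signals above $n^{-1/4}$, the requirement $m\ge3K-1$ can be replaced by $m\ge K_0$. When $R<R_m$, no relation between the trials and the order is needed. When $R>R_m$ and the floor on the proportions is small enough, $m\ge K_0$ is necessary, and for fixed $m$ and $R$ the minimax signal is $n^{-1/\Theta(K_0)}$.

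In the slow regime we have found the order of $d$ but not its exact value. We have also not classified the boundary case $R=R_m$ with $m<K_0$. Our upper bound concerns the union of the supports, and assigning features to individual components may require a larger signal. Finally, (1) is a global maximizer over all subsets of features, and we make no claim about computing it efficiently.

## Appendix A. Notation and Standard Facts

We use three classical results.

**(F1)** The zeros $\xi_1<\dots<\xi_N$ of the Legendre polynomial of degree $N$ lie symmetrically in $(-1,1)$. There are weights $\lambda_i>0$ such that $\int_{-1}^1Q\,du=\sum_i\lambda_iQ(\xi_i)$ for all $Q\in\mathcal P_{2N-1}$ (Szegő, 1975, Section 3.4).

**(F2)** A monic real polynomial of degree $L$ has modulus at least $(\varepsilon/4)^L$ somewhere on any closed interval of length $\varepsilon$. This is Chebyshev's theorem.

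**(F3)** For probability measures $P,P'$ and any event $A$, we have $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P',P)}$ (Tsybakov, 2009, Lemma 2.6).

For a function $H(y|x)$, put $\|H\|^2=\sum_y\int H(y|x)^2\,dP_X(x)$.

We change variables by $u=2\sigma(a)-1$. The inverse is $a(u)=\log\{(1+u)/(1-u)\}$, and $du=2\sigma'(a)\,da$. Put $u_R=2\sigma(R)-1$, so that $R>R_m$ means $u_R>\xi$. Integrals in $du$ are over $(-1,1)$. Note that $2N-2\le m\le2N-1$. Define
$$\mathcal Q_k=\Big\{Q\in\mathcal P_{m+k-2}:\int Q(u)\,a(u)^i\,du=0\ \text{ for }0\le i\le k-2\Big\}.$$

**Lemma A.1.** *For $k\ge1$, the span of $\sigma^{(k)},\dots,\sigma^{(k+m-1)}$ equals $\{\sigma'(a)Q(u):Q\in\mathcal Q_k\}$.*

*Proof.* Since $\sigma'=(1-u^2)/4$, induction shows that $\sigma^{(j)}/\sigma'$ is a polynomial in $u$ of exact degree $j-1$. Thus $\sigma^{(1)},\dots,\sigma^{(k+m-1)}$ form a basis of $\sigma'\mathcal P_{m+k-2}$.

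Integration by parts shows that $\int_{\mathbb R}\sigma^{(j)}(a)a^i\,da$ is zero for $i<j-1$ and equals $(-1)^ii!$ for $i=j-1$. Hence $\sum_jc_j\sigma^{(j)}$ is orthogonal to $1,a,\dots,a^{k-2}$ exactly when $c_1=\dots=c_{k-1}=0$. ∎

Write $u_j=2\sigma(a_j)-1$ and $\omega_j=\pi_j\sigma'(a_j)>0$. By Lemma A.1, equation $(E_k)$ says that
$$\mu_k=\sum_j\omega_jb_j^k\,\delta_{u_j}$$
annihilates $\mathcal Q_k$. In particular, $(E_1)$ says that $\mu_1$ annihilates $\mathcal P_{m-1}$. For $b\ne0$, equation $(E_2)$ says that for some $c>0$,
$$\int Q\,d\mu_2=c\int Q\,du\qquad\text{for all }Q\in\mathcal P_m.\tag{2}$$

## Appendix B. Proof of the Main Results

Lemmas C.1–C.3 are proved in Appendix C, independently of this appendix.

### B.1 Proof of Theorem 1

**Part (i). Step 1: the cost of omitting a feature.** Let $G\in\mathcal C(\tau)$, $G'\in\mathcal G_K$ and $l\in S(G)\setminus S(G')$. Put $H=q_G-q_{G'}$, $t=\max_j|\beta_{jl}|\in[\tau,B]$ and $b_j=\beta_{jl}/t$. Since $q_{G'}$ does not depend on $x_l$,
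$$\partial_{x_l}^kH(y|0)=t^k\sum_j\pi_jb_j^kf^{(k)}(y;\alpha_j),\qquad k\ge1,$$
where $f^{(k)}$ is the derivative in the linear predictor.

By Definition 1, the continuous function
$$\max_{k\in[d]}\max_y\Big|\sum_j\pi_jb_j^kf^{(k)}(y;a_j)\Big|$$
has no zero on the compact set where $\pi\in[\pi_*,1]^{K_0}$, $a\in[-R,R]^{K_0}$ and $\max_j|b_j|=1$. It is therefore bounded below there. If $G$ has fewer than $K_0$ atoms, pad with terms having $b_j=0$.

For $k\le d$ we have $t^k\ge ct^d$, because $t\le B$. Lemma C.1 bounds the derivatives of $H$ by $C\|H\|$. Hence
$$\|q_G-q_{G'}\|\ge c\tau^d.\tag{3}$$

**Step 2: comparison with the truth.** Let $G\in\mathcal C(\tau_n)$ and $h=\|q_{\widehat G_n}-q_G\|$. By (1) and Lemma C.2, there is $Z_n\ge0$ with $\mathbb E_GZ_n\le C$ such that
$$\kappa_n\big(|\widehat S_n|-|S(G)|\big)\le\ell_n(\widehat G_n)-\ell_n(G)\le\sqrt n\,Z_nh-\frac{nh^2}2\le Z_n^2-\frac{nh^2}4.$$
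On the event $Z_n^2<\kappa_n$, this gives both $|\widehat S_n|\le|S(G)|$ and $nh^2\le4(p+1)\kappa_n$. For large $n$, the second inequality and (3) force $S(G)\subseteq\widehat S_n$. The first then gives equality. The complementary event has probability at most $C/\sqrt{\kappa_n}$, uniformly in $G$.

**Part (ii).** Fix an admissible solution of $(E_1),\dots,(E_{d-1})$. Rescale it so that $\sum_j\pi_j=1$ and the smallest nonzero $|b_j|$ equals $1$. Set $\pi_0=\min_j\pi_j$ and
$$G_\tau=\sum_j\pi_j\delta_{(a_j,\,\tau b_je_1)},$$
where $e_1$ is the first coordinate vector. If $\pi_*\le\pi_0$ and $\tau\le B/\max_j|b_j|$, both $G_0$ and $G_\tau$ belong to $\mathcal C(\tau)$. Their relevant sets are $\emptyset$ and $\{1\}$.

Taylor's theorem gives $|q_{G_\tau}-q_{G_0}|\le C\tau^d$ on $[-1,1]^p$. Since $q_{G_0}$ is bounded below, the chi-squared divergence for one observation is at most $C\tau^{2d}$, and so is the Kullback–Leibler divergence. Apply (F3) to the two laws of the sample and the event $\{\widetilde S_n\ne\emptyset\}$.

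For the final assertion, take $\kappa_n=(n\tau_n^{2d})^{1/2}$ in Part (i) when $n\tau_n^{2d}\to\infty$. Otherwise, apply Part (ii) along a subsequence on which $n\tau_n^{2d}$ is bounded. ∎

### B.2 Proof of Theorem 2

**Part (i).** Two terms with equal weights, equal intercepts and slopes $\pm1$ solve $(E_1)$, so $d\ge2$. Suppose an admissible triple solves both $(E_1)$ and $(E_2)$. In each case we find a nonzero polynomial $\Pi$ that vanishes on the support of $\mu_2$ and has $\Pi^2\in\mathcal P_m$. This contradicts (2).

*Case $m\ge K_0$.* The signed measure $\mu_1$ has at most $m$ support points and annihilates $\mathcal P_{m-1}$. By Lagrange interpolation, $\mu_1=0$. Each support point of $\mu_2$ is therefore shared by at least two indices with slopes of opposite signs. So $\mu_2$ has at most $K_0/2\le m/2$ support points. Take $\Pi$ to have these points as its zeros.

*Case $R<R_m$.* Take $\Pi(u)=\prod_{1<i<N}(u-\xi_i)$ and $Q=(\xi^2-u^2)\Pi^2$. The polynomial $Q$ has degree $2N-2\le m$ and vanishes at every $\xi_i$. Hence $\int Q\,du=0$ by (F1), and $\int Q\,d\mu_2=0$ by (2). Since $\xi^2-u^2>0$ on $[-u_R,u_R]$, the polynomial $\Pi$ vanishes on the support of $\mu_2$.

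**Part (ii).** We first construct a quadrature rule exact on $\mathcal P_m$, with positive weights and exactly $m+1$ distinct nodes in $(-u_R,u_R)$.

Add $m+1-N$ distinct new nodes from this interval to the Gauss–Legendre rule, each with a small weight $\varepsilon>0$. Consider the map from the original $N$ weights and $N$ nodes to their moments of orders $0,\dots,2N-1$. Its Jacobian is a confluent Vandermonde matrix with some columns multiplied by the $\lambda_i$, so it is nonsingular. By the inverse function theorem, a small change in these weights and nodes restores exactness on $\mathcal P_{2N-1}\supseteq\mathcal P_m$. For small $\varepsilon$ the weights remain positive and the nodes remain distinct. They remain in $(-u_R,u_R)$ because $\xi<u_R$.

Call the resulting nodes $u_j$ and weights $v_j$, for $j\in[m+1]$. The divided-difference coefficients $c_j=\prod_{i\ne j}(u_j-u_i)^{-1}$ annihilate $\mathcal P_{m-1}$. Put
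$$b_j=v_j/c_j,\qquad\omega_j=c_j^2/v_j>0.$$
Then $\omega_jb_j=c_j$ and $\omega_jb_j^2=v_j$. Thus $(E_1)$ and $(E_2)$ hold with $m+1\le K_0$ terms, and $d\ge3$. ∎

### B.3 Proof of Theorem 3

**Part (i).** Put $r=\lfloor(K_0-1)/m\rfloor$. We may assume $r\ge1$. For $|a|\le R$ and $b\ne0$, define
$$\Psi(a,b)=\big(b^k\sigma^{(k+i)}(a)\big)_{k\in[r],\ 0\le i<m}\in\mathbb R^{mr}.$$
Suppose the origin is not in the convex hull of the range of $\Psi$. Then a nonzero linear functional is nonnegative on that range. By Lemma A.1, there are $Q_k\in\mathcal Q_k$, not all zero, with
$$\sum_{k=1}^rb^kQ_k(u)\ge0\qquad\text{for all }|u|\le u_R,\ b\ne0.$$
Let $k$ be the first index with $Q_k\ne0$. Divide by $|b|^k$ and let $b\to0$ from each side. If $k$ is odd, $Q_k$ vanishes on $[-u_R,u_R]$, which is impossible. If $k$ is even, $Q_k\ge0$ on that interval, which contradicts Lemma C.3.

The origin therefore lies in the convex hull. By Carathéodory's theorem, it is a convex combination of at most $mr+1\le K_0$ points $\Psi(a_j,b_j)$. This is an admissible solution of $(E_1),\dots,(E_r)$, so $d\ge r+1\ge K_0/m$.

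**Part (ii).** The argument uses the complex poles of $\sigma$, as in identifiability proofs for neural networks (Fefferman, 1994), and an interpolation device from the power sum method (Turán, 1984). The difficulty is that each component has infinitely many poles, while its weight may be arbitrarily small.

**Step 1: reduction to power sums.** Take an admissible solution of $(E_1),\dots,(E_r)$ and discard the terms with $b_j=0$. Let $J\le K_0$ terms remain. Below, $\nu$ runs over the odd integers and $\mathrm i=\sqrt{-1}$.

Differentiating the expansion $\sigma'(z)=-\sum_\nu(\mathrm i\pi\nu-z)^{-2}$ gives
$$\sigma^{(k+1)}(a)=-(k+1)!\sum_\nu(\mathrm i\pi\nu-a)^{-k-2}.$$
Put $\zeta_{j\nu}=b_j/(\mathrm i\pi\nu-a_j)$ and $w_j=\pi_j/b_j^2>0$. Since $m\ge2$, each $(E_k)$ contains the equation with $i=1$, which reads $\sum_{j,\nu}w_j\zeta_{j\nu}^{k+2}=0$. Hence
$$\sum_{j,\nu}w_j\Phi(\zeta_{j\nu})=0\tag{4}$$
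for every complex polynomial $\Phi$ that is divisible by $z^3$ and has degree at most $r+2$.

Call $\zeta_{j,1}$ and $\zeta_{j,-1}$ *primary* points, and let $\rho_j$ be their common modulus. The other points satisfy
$$|\zeta_{j\nu}|\le\theta_\nu\rho_j,\qquad\theta_\nu^2=\frac{R^2+\pi^2}{R^2+\pi^2\nu^2}.$$
Put $\varepsilon=(1-\theta_3)/8$. Then $\varepsilon\le1/8$ and $1/\varepsilon\le C(1+R^2)$. In this part, all constants are absolute.

**Step 2: choice of a dominant component.** Define
$$A(z)=\prod_j(z-\zeta_{j,1})(z-\zeta_{j,-1}),\qquad\bar A(t)=\prod_j(t+\rho_j)^2,$$
so that $|A(z)|\le\bar A(|z|)$. Fix an integer $s\ge3$. Relabel so that $j=1$ maximizes $w_j\rho_j^s\bar A(\rho_j)$. Common rescalings of the slopes and of the weights preserve both (4) and this choice, so we may assume $\rho_1=w_1=1$. Then
$$w_j\rho_j^s\bar A(\rho_j)\le\bar A(1)\qquad\text{for all }j.\tag{5}$$
Write $z_0=\zeta_{1,1}$, a point of modulus one.

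**Step 3: a circle on which $A$ is not small.** Let $h\in[\varepsilon,2\varepsilon]$ and $|t-z_0|=h$. A primary point $\zeta$ at distance $D$ from $z_0$ satisfies
$$\frac{|t-\zeta|}{1+|\zeta|}\ge\frac{|h-D|}{2+D}.$$
The right side is at least $1/4$ when $D>1$, and at least $|h-D|/3$ when $D\le1$. Apply (F2) to the product of the factors $h-D$ with $D\le1$. We obtain a radius $h$ for which the circle $\Gamma=\{|t-z_0|=h\}$ satisfies
$$|A(t)|\ge(\varepsilon/12)^{2J}\bar A(1),\qquad t\in\Gamma.\tag{6}$$

**Step 4: the test polynomial.** Define
$$\Phi(z)=z^s\Phi_0(z),\qquad\Phi_0(z)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{A(t)-A(z)}{t^sA(t)(t-z)}\,dt.$$
Then $\Phi_0$ is a polynomial of degree less than $2J$. The origin lies outside $\Gamma$. By Cauchy's formula, $\Phi$ equals $1$ at the primary points inside $\Gamma$ and $0$ at those outside. None lies on $\Gamma$, by (6). Since the weights are positive, the primary points contribute at least $w_1=1$ to the sum in (4).

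If $|z-z_0|\ge1/2$, the term $A(t)$ in the numerator integrates to zero. Moreover $|t-z|\ge1/4\ge h$ and $|t|\ge1-2\varepsilon$ on $\Gamma$. So (6) gives
$$|\Phi_0(z)|\le(12/\varepsilon)^{2J}(1-2\varepsilon)^{-s}\,\bar A(|z|)/\bar A(1).$$
For $|z-z_0|<1/2$, use the maximum principle and $\bar A(3/2)\le3^{2J}\bar A(1/2)\le3^{2J}\bar A(|z|)$. Thus, for every $z$,
$$|\Phi(z)|\le(36/\varepsilon)^{2J}(1-2\varepsilon)^{-s}\,|z|^s\bar A(|z|)/\bar A(1).\tag{7}$$

**Step 5: the remaining points.** By (5), (7) and the monotonicity of $\bar A$,
$$\sum_j\sum_{|\nu|\ge3}w_j|\Phi(\zeta_{j\nu})|\le K_0(36/\varepsilon)^{2K_0}(1-2\varepsilon)^{-s}\sum_{|\nu|\ge3}\theta_\nu^s.$$
We have $\theta_3/(1-2\varepsilon)\le1-6\varepsilon$ and
$$\sum_{|\nu|\ge3}(\theta_\nu/\theta_3)^s\le\sum_{|\nu|\ge3}(\theta_\nu/\theta_3)^2\le C(1+R^2).$$
The total is therefore at most $C(1+R^2)K_0(36/\varepsilon)^{2K_0}e^{-6\varepsilon s}$. This is less than $1$ for some integer $s$ with $3\le s\le C(1+R^2)\log(2+R)K_0$.

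For this $s$, the sum in (4) is nonzero. Since $\Phi$ is divisible by $z^3$, we must have $r+2<\deg\Phi<s+2K_0$. Hence $d\le s+2K_0$.

**Part (iii).** Take the Gauss–Legendre rule with $K_0/2$ nodes. Its nodes lie in $[-u_R,u_R]$ because $R\ge R_{K_0-1}$. At each node place two terms, with slopes $\pm1$ and with $\omega_j$ equal to the quadrature weight.

For odd $k$ we have $\mu_k=0$. For even $k\le K_0-m+1$, every $Q\in\mathcal Q_k$ has degree at most $K_0-1$ and integral zero, so $\int Q\,d\mu_k=0$ by (F1). Thus $(E_1),\dots,(E_{K_0-m+1})$ all hold. ∎

## Appendix C. Additional Results

### C.1 Differences of mixture densities

**Lemma C.1.** *Assume (D). For each multi-index $\gamma$ there is $C_\gamma$ such that, for all $G,G'\in\mathcal G_K$ and $H=q_G-q_{G'}$,*
$$\max_y\sup_{x\in[-2,2]^p}|\partial^\gamma H(y|x)|\le C_\gamma\|H\|.$$

*Proof.* Fix $L$ and $\Lambda$, and consider $g(t)=\sum_{i=1}^Lc_ie^{\vartheta_it}$ with real $c_i$ and $\vartheta_i\in[-\Lambda,\Lambda]$. For each $k$,
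$$\sup_{|t|\le2}|g^{(k)}(t)|^2\le C\int_{-\eta}^\eta g(t)^2\,dt,\tag{8}$$
where $C$ depends only on $(k,L,\Lambda,\eta)$.

To see this, note that $g$ solves $\prod_i(d/dt-\vartheta_i)g=0$. Consider all solutions of all such equations whose initial vector $(g(0),\dots,g^{(L-1)}(0))$ has norm one. They are parametrized by a compact set. The supremum and the integral in (8) are continuous on that set, and the integral never vanishes. Homogeneity gives (8).

Now let $\Delta(x)=\prod_j(1+e^{\alpha_j+x^\top\beta_j})^m$, where the product runs over the atoms of $G$ and $G'$. For fixed $y$, the function $E=\Delta H$ is a linear combination of at most $(m+1)^{2K}$ exponentials $e^{\vartheta^\top x}$, with $\max_l|\vartheta_l|\le2KmB$. So are its partial derivatives. Applying (8) to one coordinate at a time gives
$$\sup_{[-2,2]^p}|\partial^\gamma E|^2\le C\int_{[-\eta,\eta]^p}E^2\,dx\le C\|H\|^2,$$
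where the last step uses (D) and the boundedness of $\Delta$. Each derivative of $1/\Delta$ is bounded on $[-2,2]^p$, uniformly in $G$ and $G'$. Leibniz's rule finishes the proof. ∎

**Lemma C.2.** *Assume (D). For each $G\in\mathcal G_K$ there is a random variable $Z_n\ge0$, with $\mathbb E_GZ_n\le C$, such that for all $G'\in\mathcal G_K$,*
$$\ell_n(G')-\ell_n(G)\le\sqrt n\,Z_n\|q_{G'}-q_G\|-\frac n2\|q_{G'}-q_G\|^2.$$

*Proof.* Put $H=q_{G'}-q_G$ and
$$\psi=\log\frac{q_{G'}}{q_G}=H\int_0^1\frac{ds}{q_G+sH}.$$
On $[-2,2]^p$, the mixture probabilities are uniformly bounded below and have uniformly bounded derivatives of each order. By Lemma C.1, the derivatives of $\psi$ up to order $p+1$ are at most $C\|H\|$ there.

Multiply $\psi$ by a fixed smooth function that equals $1$ on $[-1,1]^p$ and is supported in $(-2,2)^p$. Expand the product in the Fourier basis $\phi_v(x)=e^{\mathrm i\pi v^\top x/2}$, $v\in\mathbb Z^p$. Integration by parts bounds its coefficients by $C\|H\|(1+|v|)^{-p-1}$.

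Let $\mathbb G_n$ be the empirical process under $\mathbb P_G$. Then $|\mathbb G_n\psi|\le Z_n\|H\|$, where
$$Z_n=C\sum_{y=0}^m\sum_{v\in\mathbb Z^p}(1+|v|)^{-p-1}\big|\mathbb G_n\{1(Y=y)\phi_v(X)\}\big|.$$
This variable does not depend on $G'$. Each empirical-process term has expected modulus at most one, so $\mathbb E_GZ_n\le C$.

Finally, $\ell_n(G')-\ell_n(G)=\sqrt n\,\mathbb G_n\psi+n\mathbb E_G\psi$. Pinsker's inequality, applied conditionally on $X$, gives $\mathbb E_G\psi\le-\|H\|^2/2$. ∎

### C.2 Sign changes at every even order

The next lemma explains why the threshold $R_m$, which arises at order two, also governs all higher orders. Its extremal argument is in the style of the theory of moment spaces (Karlin and Studden, 1966).

**Lemma C.3.** *Let $R>R_m$, and let $k\ge2$ be even. No nonzero $Q\in\mathcal Q_k$ is nonnegative on $[-u_R,u_R]$.*

*Proof.* Replacing $m$ by $2N-1$ can only enlarge $\mathcal Q_k$ and leaves $R_m$ unchanged. So assume $m=2N-1$.

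If $k=2$, then (F1) forces such a $Q$ to vanish at all $N$ nodes. The nodes are interior to $[-u_R,u_R]$, so these zeros are at least double. This contradicts $\deg Q\le2N-1$.

Now let $k\ge4$, and suppose the lemma fails.

**Step 1: an extremal polynomial and measure.** The space $\mathcal Q_k$ is invariant under $u\mapsto-u$. Let $V$ be its subspace of even polynomials, whose degrees are at most $2N+k-4$. The even part of a counterexample is nonnegative on $[-u_R,u_R]$. It is nonzero, because an odd polynomial that is nonnegative there vanishes. So $V$ contains a counterexample.

Every nonzero element of $V$ changes sign at least $k$ times in $(-1,1)$. Indeed, if it had at most $k-2$ sign changes, multiplying by a suitable polynomial in $a(u)$ of degree at most $k-2$ would give a nonzero function of constant sign. This contradicts the definition of $\mathcal Q_k$. The number of sign changes is also even, so it is at least $k$.

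Let $\rho$ be the supremum of those $t<1$ for which some nonzero element of $V$ is nonnegative on $[-t,t]$. Then $\rho\ge u_R>\xi$. By compactness of the unit sphere of $V$, some nonzero $Q\in V$ is nonnegative on $[-\rho,\rho]$. Since $Q$ changes sign, $\rho<1$.

For $t\in(\rho,1)$, no element of $V$ is strictly positive on $[-t,t]$. The separation theorem then gives a probability measure on $[-t,t]$ that annihilates $V$. Take a weak limit as $t\downarrow\rho$, and symmetrize it. The result is a symmetric probability measure $\mu$ on $[-\rho,\rho]$ that annihilates all of $\mathcal Q_k$. Since $\int Q\,d\mu=0$, its support consists of finitely many zeros of $Q$. Let $J$ be their number.

**Step 2: $J\ge N$.** As a functional on $\mathcal P_{m+k-2}$, the measure $\mu$ vanishes on the common kernel of the functionals defining $\mathcal Q_k$. It is therefore a linear combination of them:
$$\int P\,d\mu=\int P(u)\,g(a(u))\,du,\qquad P\in\mathcal P_{m+k-2},$$
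with $g\in\mathcal P_{k-2}$. Taking $P=1$ shows that $g\ne0$.

Let $\Pi$ be the monic polynomial of degree $J$ vanishing on the support of $\mu$. The function $\Pi(u)g(a(u))$ has at most $J+k-2$ sign changes. So there is a nonzero $T\in\mathcal P_{J+k-2}$ with $T(u)\Pi(u)g(a(u))\ge0$ on $(-1,1)$. If $J\le N-1$, then $T\Pi\in\mathcal P_{m+k-2}$, and the display with $P=T\Pi$ equates zero to a positive number. Hence $J\ge N\ge2$.

**Step 3: factorization of $Q$.** Let $\pm v$ be the extreme support points of $\mu$, and let $u_1,\dots,u_{J-2}$ be the others. Put
$$Q_0(u)=(v^2-u^2)\prod_{j=1}^{J-2}(u-u_j)^2.$$
Zeros of $Q$ in $(-\rho,\rho)$ have even multiplicity. Thus $Q=Q_0F$, where $F$ is even and
$$\deg F\le(2N+k-4)-(2J-2)\le k-2.$$
The polynomial $Q$ has at least $k$ sign changes in $(-1,1)$, while $Q_0$ has two. So $\deg F=k-2$ and $J=N$. Moreover, the zeros of $F$ are simple, lie in $(-1,1)\setminus\{\pm v\}$, and together with $\pm v$ are all sign changes of $Q$.

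Since $Q\ge0$ on $[-\rho,\rho]$, we conclude that $v=\rho$ and
$$F(u)=c\prod_{i=1}^{k/2-1}(t_i^2-u^2),\qquad\rho<t_1<\dots<t_{k/2-1}<1,\quad c\ne0.$$

**Step 4: comparison with the Gauss–Legendre rule.** Define
$$w(u)=(t_1^2-u^2)\prod_{i=2}^{k/2-1}\Big[(t_i^2-u^2)\{a(t_i)^2-a(u)^2\}\Big].$$
The product $Q_0w$ equals $Q$ times a polynomial in $a(u)$ of degree $k-4$. Hence $\int Q_0w\,du=0$.

Each square bracket is nonnegative on $(-1,1)$. The even function $w$ is therefore positive and strictly decreasing on $[0,t_1)$, and nonpositive on $[t_1,1)$. It follows that $w(u)-w(\rho)$ has the sign of $\rho^2-u^2$, so
$$0<\int Q_0\,\{w-w(\rho)\}\,du=-w(\rho)\int Q_0\,du.$$
Thus $\int Q_0\,du<0$. But $\deg Q_0=2N-2$, and $Q_0(\xi_i)\ge0$ for all $i$ because $\rho>\xi$. By (F1), $\int Q_0\,du\ge0$, a contradiction. ∎
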